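# ON THE PRICE OF HIDDEN GROUPS IN MULTITASK REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the fairness model of Li and Oymak, majority and minority tasks have orthogonal linear representations, and the learner does not know which task belongs to which group. We determine what this missing information costs the minority. We assume Gaussian data in dimension $d$, fixed ranks and noise variance $\sigma^2>0$, well-conditioned unit-norm heads, polynomially many tasks, and $N=\mathcal O(\log d)$ samples per task. In this regime we find the minimax risk of the minority's representation up to $d^{o(1)}$ factors. For constant $N$, it is $\min\{1,(d/T_{\min})(T_{\rm maj}/T_{\min})^{\beta}\}$, where $\beta=\min\{1,(\sqrt{1+4\sigma^2}-1)/2\}$. Existing guarantees have exponent $1$ in place of $\beta$. A polynomial-time estimator attains the optimal risk once $T_{\min}$ exceeds a second explicit threshold. Below that threshold, we prove statistical query and low-degree lower bounds.

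***Index Terms*—** multitask learning, fairness, imbalanced data, minimax rates, statistical-computational gaps

## 1. INTRODUCTION

Multitask learning (MTL) pools many small datasets to fit a shared representation. Li and Oymak [1] asked how well this serves a minority of $T_{\min}$ tasks whose features are unrelated to those of the $T_{\rm maj}$ majority tasks. Their benchmark is an oracle that knows the groups and trains each one separately. For a sufficiently wide representation, their bound on the minority's risk exceeds the oracle's by a factor of order $T_{\rm maj}/T_{\min}$, when the ranks are fixed and $T_{\min}\ge d$.

That bound assumes $N\gtrsim d$ samples per task. MTL is most useful when tasks are far smaller. A small task cannot be reliably assigned to its group, and a large noisy majority contains many tasks that resemble the minority by chance. This leads to our question: *How much does the minority lose because the assignments are hidden, when the learner does the best it can?* For Gaussian data and $N=\mathcal O(\log d)$, under the assumptions of Section 2, we prove the following.

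- The optimal representation risk is the oracle's risk times $d^{J_{\rm stat}+o(1)}$, capped at one, for an explicit exponent $J_{\rm stat}$. Slight over-parameterization attains it, and no representation of width $o(d)$ does better.
- Three spectral steps attain this risk when $T_{\min}$ is polynomially larger than $d^{1+J_{\rm comp}}$, for an explicit $J_{\rm comp}\ge J_{\rm stat}$. When $T_{\min}$ is polynomially smaller, statistical query algorithms with polynomially many queries explain a vanishing fraction of the minority's signal.

### 1.1. Prior Art

**Multitask representation learning.** Guarantees for shared linear representations [2, 3, 4, 5] depend on the smallest nonzero eigenvalue $\lambda$ of the task covariance, which here is of order $T_{\min}/T$. The closest results are the rates of Niu et al. [4] and the sharp rates of Cai, Chakraborty and Kpotufe [5]. In our regime, [4] gives squared subspace error $d^{1+o(1)}T/T_{\min}^2$, with a matching lower bound over all instances with the given $\lambda$. We show that two-group instances are polynomially easier, unless $N=o(\log d)$ and $\sigma^2\ge2$. Mixtures of finitely many regressions are studied with small tasks in [6] and under imbalance in [7].

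**Rare subpopulations.** Our exponents belong to the theory of sparse mixture detection [8, 9, 10], which tests for a rare component in fixed dimension. For $N=1$, our computational threshold is the heteroscedastic boundary of Cai, Jeng and Jin [9] at sample size $T/d$. Here we must estimate a high-dimensional subspace while every task has an unknown head. The problem then has two different boundaries. Our estimator borrows label-dependent spectral preprocessing from phase retrieval [11], and retraining on poorly fitted data from [12].

**Computational barriers.** We use the correlation method for statistical queries [13] and its samplewise low-degree counterpart [14], with a calculation like those for single-index models [15]. Other gaps are known for noiseless regression with rare inliers [16] and for very noisy index models [17].

## 2. PROBLEM SETUP

**Notation.** Let $L=\log d$ and $\rho=\sigma^{-2}$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. We identify a matrix with orthonormal rows with its row space.

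There are $T=T_{\rm maj}+T_{\min}$ independent tasks. Task $t$ has $N\ge1$ independent samples
$$y_{ti}=\theta_t^\top x_{ti}+z_{ti},\qquad x_{ti}\sim\mathcal N(0,I_d),\quad z_{ti}\sim\mathcal N(0,\sigma^2),$$
with noise independent of the inputs. As in [1], $\theta_t=B_{\rm maj}^\top h_t^\star$ for majority tasks and $\theta_t=B_{\min}^\top h_t^\star$ for minority tasks. The subspaces $B_{\rm maj}$ and $B_{\min}$ are orthogonal, with dimensions $r_0$ and $r_1$. Heads have unit norm, and the average of $h_t^\star h_t^{\star\top}$ over each group is at least $\kappa I$.

We fix $r_0,r_1\ge1$, $\sigma>0$ and $0<\kappa<1/\max(r_0,r_1)$, and let
$$T_{\min}=d^{1+a+o(1)},\qquad T_{\rm maj}/T_{\min}=d^{m+o(1)},\qquad N/L\to\nu,\tag{1}$$
where $a,m>0$ and $0\le\nu<\infty$. The learner knows these constants. It does not know the subspaces, heads or assignments.

The *minority representation risk* of $B\in\mathbb R^{R\times d}$ is the excess risk under the best heads:
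$$\mathcal R_{\min}(B)=\frac1{T_{\min}}\sum_{t\in\mathcal T_{\min}}\operatorname{dist}^2(\theta_t,B)\in[0,1].$$
We define $\mathcal R_{\rm maj}$ likewise. This risk is a lower bound on the excess risk under any fitted heads. It omits the cost of fitting the heads, a cost the oracle also faces. The oracle's minimax value of $\mathcal R_{\min}$ is $d^{1+o(1)}/T_{\min}=d^{-a+o(1)}$ (see Appendices B and C).

Lower bounds use the following *random instance at scale* $\delta\in(0,1]$. Fix orthogonal subspaces $B_{\rm maj}$ and $U_0$ of dimensions $r_0$ and $r_1$. Draw a uniform orthonormal $r_1$-frame $V$ orthogonal to both, and set
$$B_{\min}=U=\sqrt{1-\delta^2}\,U_0+\delta V.$$
Each of $T=d^{1+a+m+o(1)}$ tasks independently joins the minority with probability $\pi=d^{-m+o(1)}$ and receives a uniform unit head. The assumptions above then hold w.h.p.

## 3. MAIN RESULTS

Let $\beta_{\rm stat}=(\sqrt{1+4\sigma^2}-1)/2$ and $\beta_{\rm comp}=\sigma^2$. Define
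$$\Lambda_0(\beta)=-\tfrac{r_0}2\log(1-\beta\rho/r_0),$$
$$\Lambda_{\rm stat}(\beta)=\Lambda_0(\beta)-\tfrac12\log\big(1-\beta(1+\beta)\rho\big),$$
$$\Lambda_{\rm comp}(\beta)=\Lambda_0(\beta)-\tfrac12\log(1-\beta\rho)-\tfrac\beta2\log(1+\rho).$$
For $\bullet\in\{{\rm stat},{\rm comp}\}$, set
$$J_\bullet=\sup\{\beta m-\nu\Lambda_\bullet(\beta):\ 0\le\beta\le1,\ \beta<\beta_\bullet\}.\tag{2}$$
Then $0\le J_{\rm stat}\le J_{\rm comp}\le m$.

### 3.1. Statistically Optimal MTL Representations

**Theorem 1** *Consider the setting of Section 2, and fix $\tau>0$.*

*(i) If $a>J_{\rm stat}$, there is an estimator of width $r_0+2r_1$ that, on every instance, satisfies w.h.p.*
$$\mathcal R_{\min}\le d^{J_{\rm stat}-a+\tau},\qquad \mathcal R_{\rm maj}\le d^{-a-m+\tau}.\tag{3}$$
*Width $r_0+r_1$ suffices for both risks to vanish.*

*(ii) If $a\ge J_{\rm stat}$, there is a scale $\delta$ at which every estimator of width $o(d)$ has $\mathcal R_{\min}\ge d^{J_{\rm stat}-a-\tau}$ w.h.p. on the random instance.*

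*(iii) If $a<J_{\rm stat}$, every estimator of width $o(d)$ has $\mathcal R_{\min}\to1$ in probability on the random instance with $\delta=1$.*

The price of hidden assignments is therefore $d^{J_{\rm stat}}$. In [1], the minority reaches the trivial risk because the representation is too narrow. Part (iii) shows that a large noisy majority has the same effect at every width $o(d)$, for every training method.

Setting $\nu=0$ in (2), or using convexity and $\Lambda_{\rm stat}'(0)=\rho$, gives two special cases.

**Corollary 1** *If $N=o(\log d)$, the price is $(T_{\rm maj}/T_{\min})^{\min\{1,\beta_{\rm stat}\}+o(1)}$. In general, $J_{\rm stat}=0$ if and only if $N\ge(\sigma^2-o(1))\log(T_{\rm maj}/T_{\min})$.*

### 3.2. Efficiently Computable MTL Representations

**Theorem 2** *Consider the setting of Section 2. If $a>J_{\rm comp}$, the guarantees of Theorem 1(i) are attained in polynomial time in real arithmetic.*

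The estimator first learns the majority subspace. It then selects the tasks that this subspace explains worst and extracts a rough minority subspace from them. Finally, it repeats the selection using both subspaces.

The two selections explain the two exponents. The first can use only a task's failure to fit the majority, which gives $J_{\rm comp}$. The second also uses its fit to the minority, which gives $J_{\rm stat}$. Exhaustive search can use both kinds of evidence from the start.

A *statistical query* is a function $f$ from one task's entire dataset to $[0,1]$. If its mean is $p$, the oracle ${\rm VSTAT}(T)$ may return any value within $\max\{1/T,\sqrt{p(1-p)/T}\}$ of $p$. Let $Q$ be the law of a task in the random instance after minority labels are replaced by independent $\mathcal N(0,1+\sigma^2)$ variables.

**Theorem 3** *Consider the random instance with $\delta=1$, and let $a<J_{\rm comp}$.*

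*(i) There is $c>0$ such that any algorithm making at most $\exp(d^c)$ queries to ${\rm VSTAT}(T)$ and returning width $o(d)$ has $\mathcal R_{\min}\to1$ in probability, for some valid oracle.*

*(ii) There is a law $\widetilde{\mathbb P}$ within total variation $o(1)$ of the data's law with the following property. Every sum $F$ of square-integrable functions of at most $d/L^7$ tasks each satisfies*
$$|\mathbb E_{\widetilde{\mathbb P}}F-\mathbb E_{Q^{\otimes T}}F|\le o(1)\sqrt{\operatorname{Var}_{Q^{\otimes T}}F}.$$

Part (i) concerns estimation and part (ii) concerns testing. Both apply to restricted classes of algorithms, so they are evidence of general hardness and not a proof of it.

**Corollary 2** *The interval $J_{\rm stat}<a<J_{\rm comp}$ is nonempty exactly when either $\nu=0$ and $\sigma^2<2$, or $0<\nu<m/(\rho-\frac12\log(1+\rho))$.*

The case $\nu=0$ is immediate. For $\nu>0$, the suprema in (2) are attained and $\Lambda_{\rm stat}>\Lambda_{\rm comp}$ away from zero. The gap is therefore strict exactly when $J_{\rm comp}>0$, that is, when $m>\nu\Lambda_{\rm comp}'(0)$.

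## 4. NUMERICAL ILLUSTRATION

The table evaluates the formulas for constant $N$. An entry $\beta$ means that the threshold for learning the minority is $T_{\min}=d^{1+o(1)}(T_{\rm maj}/T_{\min})^\beta$.

| $\sigma^2$ | 0.25 | 0.5 | 1 | 1.5 | $\ge2$ |
|---|---|---|---|---|---|
| Guarantee of [3, 4] | 1 | 1 | 1 | 1 | 1 |
| Theorems 2 and 3 | 0.25 | 0.5 | 1 | 1 | 1 |
| Theorem 1 | 0.207 | 0.366 | 0.618 | 0.823 | 1 |

For example, take $\sigma^2=0.5$, $T_{\min}=d^2$ and $T_{\rm maj}=d^{3.5}$. The earlier bounds are vacuous here, while Theorem 2 gives risk at most $d^{-0.45}$.

## 5. DISCUSSION

Over-parameterization makes room for the minority, but the learner must still find it among noisy majority tasks. We have determined the exponent of this cost in the Gaussian model. The exponents depend on Gaussian tails and equal head norms, and other distributions may give different values. It remains open to determine the subpolynomial factors, to allow growing ranks, and to adapt to unknown $\sigma$ and group sizes.

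## A. AUXILIARY LEMMAS

Write a task as $(X,y)$ with $X\in\mathbb R^{N\times d}$. Let $P_\theta$ be its law under parameter $\theta$, and $p_\theta$ the density of $y$ given $X$. Let $p_*$ be the density of $\mathcal N(0,(1+\sigma^2)I_N)$. Set
$$g=X^\top y/\|y\|,\qquad \mathcal Y=\{L^{1/4}\le\|y\|\le L\}.$$
For unit $\theta$, Gaussian conditioning gives
$$\mathbb E_\theta[gg^\top-I\mid y]=\frac{\|y\|^2-(1+\sigma^2)}{(1+\sigma^2)^2}\,\theta\theta^\top.\tag{4}$$

A quantity is *negligible* if it is $\mathcal O(d^{-k})$ for every $k$. A centered Gaussian vector with $\mathcal O(N)$ independent entries of bounded variance has norm at most $L$ outside an event of negligible probability. Constants $C,c$ depend only on the fixed parameters.

**Lemma 1** *Let $\lambda_e=p_{\theta+e}/p_\theta$.*

*(a) If $\|e\|=o(1)$ and $P_{\theta+e}(A)\ge d^{-b-o(1)}$ for a constant $b$, then $P_\theta(A)\ge d^{-b-o(1)}$.*

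*(b) If $\|e\|\le L^{-2}$, each fixed moment of $\lambda_e$ under $P_\theta$ is bounded. Outside an event of negligible probability,*
$$|\lambda_e-1|\le CL^2\|e\|,\qquad|\lambda_e+\lambda_{-e}-2|\le CL^4\|e\|^2.$$

*Proof.* With $z=y-X\theta$, we have $\lambda_e=\exp(\rho z^\top Xe-\rho\|Xe\|^2/2)$. Hence
$$\mathbb E_\theta\lambda_e^k=(1-k(k-1)\rho\|e\|^2)^{-N/2}.$$
In (a), Hölder's inequality gives $P_{\theta+e}(A)\le P_\theta(A)^{1-1/k}d^{o(1)}$ for every fixed $k$. For (b), expand the exponential on the event $\|z\|\le L$, $\|Xe\|\le L\|e\|$. ∎

For a batch of tasks and a single-task event $A$, define
$$M(A)=\sum_t\mathbf 1\{(X_t,y_t)\in A\}(g_tg_t^\top-I).$$

**Lemma 2** *If $\sum_tP_{\theta_t}(A)\le n$ and $n\ge d$, then $\|M(A)-\mathbb EM(A)\|\le d^{o(1)}\sqrt{dn}$ w.h.p.*

*Proof.* Truncate each summand to $\|X\|_F^2\le2Nd$. This changes the sum with negligible probability and changes its mean negligibly. A truncated summand has norm at most $2Nd$, and its square is at most $\mathbf 1_A(2Nd\,gg^\top+I)$. Since $|v^\top g|\le\|Xv\|$, its second moment has norm at most $3NdL^2P_{\theta_t}(A)$ plus a negligible term.

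The matrix Bernstein inequality [18] bounds a sum of independent centered symmetric matrices, with norms at most $K$ and matrix variance at most $s^2$, by $C(s\sqrt L+KL)$ w.h.p. The claim follows. ∎

Fix an $r_0$-dimensional subspace $B$. Put $X_0=XB^\top$ and $D=\min_{\|h\|=1}\|y-X_0h\|^2$. For unit $u\perp B$, define the scores
$$Z_{\rm stat}(u)=\tfrac\rho2\big(D-\|y-Xu\|^2\big),\qquad Z_{\rm comp}=\tfrac\rho2D-\frac{\|y\|^2}{2(1+\sigma^2)}-\tfrac N2\log(1+\rho).$$
These are the minima over unit $h$ of $\log(p_u/p_{B^\top h})$ and $\log(p_*/p_{B^\top h})$, respectively.

Let $\bar Z\ge Z$ denote the average over uniform unit $h$ in place of the minimum. This replaces $D$ by $\|y\|^2+\|X_0\|_F^2/r_0$, so $\bar Z$ is a sum of i.i.d. terms, one per sample.

Let $\theta\perp B$ be a unit vector and $q=\theta^\top u$. Given $s=u^\top x$, a label has law $\mathcal N(qs,1+\sigma^2-q^2)$, and the pair is independent of $Bx$. Gaussian integration yields
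$$\mathbb E_\theta e^{\beta\bar Z_{\rm comp}}=e^{N\Lambda_{\rm comp}(\beta)},\qquad \mathbb E_\theta e^{\beta\bar Z_{\rm stat}(u)}=e^{N\Lambda_0(\beta)}\Delta_q^{-N/2},\tag{5}$$
where
$$\Delta_q=1-\beta(1+\beta)\rho+\beta\rho(1-q)\big(2-\beta\rho(1+q)\big).$$
These identities hold for $0\le\beta\rho<1$, the second provided $\Delta_q>0$. In this range,
$$\Delta_q\ge\Delta_1+2(1-q)\beta\rho(1-\beta\rho).\tag{6}$$

For either score, let $I(\ell)=\sup_{0\le\beta<\beta_\bullet}\{\beta\ell-\nu\Lambda(\beta)\}$. This function is continuous and vanishes on $[0,\nu\Lambda'(0)]$.

**Lemma 3** *Fix $\ell>\nu\Lambda'(0)$, and let $A=\{Z\ge\ell L+\mathcal O(1)\}$ for either score. The following hold uniformly over unit vectors $\theta$ and $u\perp B$.*

*(a) If $\theta\perp B$, then $P_\theta(A)\le d^{-I(\ell)+o(1)}$. If $\theta\in B$, then $P_\theta(A)\le d^{-\ell-I(\ell)+o(1)}$.*

*(b) For $Z_{\rm stat}(u)$ and each $\alpha>0$, there is $\eta>0$ such that $P_\theta(A)\le d^{-I(\ell)-\eta}$ for large $d$ whenever $\theta\perp B$ and $\theta^\top u\le1-\alpha$.*

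*(c) $P_u(A\cap\mathcal Y)\ge d^{-I(\ell)-o(1)}$. For $Z_{\rm stat}(u)$, this still holds after imposing $L^{1/4}\le u^\top g\le\|y\|-L^{1/4}$.*

*Proof.* (a) The first claim is Chernoff's bound with (5) and (6). For $\theta\in B$, we have $p_\theta\le e^{-Z}p_u$ or $p_\theta\le e^{-Z}p_*$, according to the score. Hence $P_\theta(A)\le Cd^{-\ell}P_u(A)$. In the second case we use that $A$ depends only on $(X_0,y)$, and that $y$ has density $p_*$ given $X_0$ under $P_u$.

(b) If $\nu>0$, then $I(\ell)$ is attained at some $\beta>0$, and (6) strictly improves the Chernoff exponent there. If $\nu=0$, then $I(\ell)=\beta_{\rm stat}\ell$. Since $\beta_{\rm stat}\rho<1$, (6) lets us apply Chernoff's bound at a fixed $\beta>\beta_{\rm stat}$.

(c) Fix $\ell'>\ell$. We prove the bound with $I(\ell')$ and then let $\ell'\downarrow\ell$.

Suppose $\nu>0$. Since $\Lambda'$ diverges at $\beta_\bullet$, some $\beta$ satisfies $\nu\Lambda'(\beta)=\ell'$. Tilt $P_u$ by $e^{\beta\bar Z-N\Lambda(\beta)}$. The samples remain i.i.d. centered Gaussians. The vector $Bx$ has covariance proportional to the identity and is independent of $u^\top x$ and the label. By the law of large numbers, w.h.p. $X_0^\top y=o(L)$ and $X_0^\top X_0$ is within $o(L)$ of a multiple of the identity. Therefore, w.h.p.,
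$$Z=\bar Z-o(L)=\ell'L+o(L),\qquad\|y\|^2\asymp L.$$
For $Z_{\rm stat}$, one pair $(s,y)$ has tilted density proportional to $e^{-G_\beta}$, where
$$G_\beta(s,y)=\tfrac12\big[s^2+(1+\beta)\rho(y-s)^2-\beta\rho y^2\big].$$
Thus $\mathbb E[s\mid y]=\mu y$ with $\mu=\frac{(1+\beta)\rho}{1+(1+\beta)\rho}\in(0,1)$, and $u^\top g=(\mu+o(1))\|y\|$. All the required conditions hold w.h.p. under the tilt. Undoing it costs a factor $d^{-\beta\ell'+\nu\Lambda(\beta)-o(1)}=d^{-I(\ell')-o(1)}$.

Suppose $\nu=0$. We shift the mean of the first sample by a vector of length $\Theta(\sqrt L)$. The fluctuations of $(X_0,Xu,y)$ have squared norm $o(L)$ w.h.p., so the shift determines all leading terms.

- For $Z_{\rm comp}$, shift the first label by $\sqrt{2\sigma^2(1+\sigma^2)\ell'L}$.
- For $Z_{\rm stat}$, the form $G_\beta$ is singular at $\beta=\beta_{\rm stat}$. Its null vectors satisfy $s=\mu y$ and $G_0=\beta_{\rm stat}\cdot\frac\rho2(y^2-(y-s)^2)$. Shift by a null vector with $G_0=\beta_{\rm stat}\ell'L$.

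In both cases $Z=\ell'L+o(L)$ and the side conditions hold w.h.p. Undoing the shift costs $d^{-\beta_\bullet\ell'-o(1)}=d^{-I(\ell')-o(1)}$. ∎

**Lemma 4** *For either score, $\inf_{\ell>\nu\Lambda'(0)}\{I(\ell)+(m-\ell)_+\}\le J$.*

*Proof.* If $I(m)=J$, let $\ell\downarrow\max\{m,\nu\Lambda'(0)\}$. Otherwise, concavity in $\beta$ gives $\beta_\bullet>1$, $m>\nu\Lambda'(1)$ and $J=m-\nu\Lambda(1)$. Let $\ell\downarrow\nu\Lambda'(1)$, at which point $I(\ell)=\ell-\nu\Lambda(1)$. ∎

## B. PROOFS OF THEOREM 1(i) AND THEOREM 2

Assign the tasks independently and uniformly to three batches. W.h.p., each batch contains a $1/3+o(1)$ fraction of each group, with head covariances at least $\kappa I/2$. Step $j$ uses batch $j$, and we condition on the earlier batches.

**Step 1: the majority.** Let $\hat B$ be the top $r_0$-dimensional eigenspace of $M(\mathcal Y)$. Considering one label shows that $\mathcal Y$ has probability $d^{-o(1)}$. By (4), $\mathbb EM(\mathcal Y)=\gamma\sum_t\theta_t\theta_t^\top$ with $\gamma\ge d^{-o(1)}$. Its top eigenspace is $B_{\rm maj}$, with eigengap at least $Td^{-o(1)}$.

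By Lemma 2 and the Davis–Kahan inequality, the sine of the largest angle between $\hat B$ and $B_{\rm maj}$ is w.h.p. at most
$$\varepsilon=d^{o(1)}\sqrt{d/T}=d^{-(a+m)/2+o(1)}.$$
This proves the majority bound. The same step applied to the minority alone gives the oracle's upper bound.

**Reduction to ideal tasks.** From now on, the scores use $B=\hat B$. Put $\Pi=I-\hat B^\top\hat B$. Let $\theta_t^\circ$ be the normalized projection of $\theta_t$ onto $\hat B$ for a majority task, and onto $\hat B^\perp$ for a minority task. Write $\mathbb E^\circ$ for expectation under these parameters.

Each remaining step uses one score and a level $\ell>\nu\Lambda'(0)$. Define
$$n_1=d^{1+a-I(\ell)},\qquad n_0=n_1d^{(m-\ell)_+},\qquad\zeta^2=dn_0/n_1^2=d^{I(\ell)+(m-\ell)_+-a}.$$
When $a>J$, Lemma 4 lets us choose $\ell$ so that $\zeta$ is polynomially small and $\zeta^2\le d^{J-a+\tau/2}$. Then $n_0\ge n_1\ge d$.

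Call an event $A$ *admissible* if it is invariant under $X\mapsto X(I-2\Pi)$ and its ideal probabilities obey the bounds in Lemma 3(a). We claim that an admissible event satisfies, w.h.p.,
$$\|\Pi(M(A)-\mathbb E^\circ M(A))\Pi\|\le\zeta n_1d^{o(1)}.\tag{7}$$
We also claim that the true and ideal expected numbers of tasks in $A$ differ by at most $\zeta n_1d^{o(1)}$.

To prove both claims, let $f=\mathbf 1_A$ or $f=\mathbf 1_Av^\top(gg^\top-I)v'$, with unit $v,v'\perp\hat B$. Outside an event of negligible probability, $|f|\le2L^2\mathbf 1_A$. Such events contribute negligibly by Hölder's inequality.

For a minority task, Lemma 1(b) shows that idealization changes $\mathbb Ef$ by at most $\varepsilon d^{-I(\ell)+o(1)}$.

For a majority task, write $\theta_t=\theta'+e$ with $e=\Pi\theta_t$. Invariance gives $\mathbb E_{\theta'+e}f=\mathbb E_{\theta'-e}f$, so the second-order bound in Lemma 1(b) applies. Also $\|\theta'-\theta_t^\circ\|\le\varepsilon^2$. The change in $\mathbb Ef$ is therefore at most $\varepsilon^2d^{-\ell-I(\ell)+o(1)}$.

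The total change is at most $(\varepsilon n_1+\varepsilon^2n_0)d^{o(1)}$. This is at most $\zeta n_1d^{o(1)}$, because $n_0\le d^mn_1$ and $d^{-a}\le\zeta^2\le1$. Lemma 2 now gives (7).

**Step 2, efficient version ($a>J_{\rm comp}$).** The event $A=\{Z_{\rm comp}\ge\ell L\}\cap\mathcal Y$ is admissible. Let $\hat U$ be the top $r_1$-dimensional eigenspace of $\Pi M(A)\Pi$ within $\hat B^\perp$.

For an ideal majority task, $\Pi g\sim\mathcal N(0,\Pi)$ independently of $(X_0,y)$, so its expected contribution is zero. For an ideal minority task, $X_0$ is independent of $(X\Pi,y)$. By (4) and Lemma 3(c), its expected contribution is $\gamma\theta_t^\circ\theta_t^{\circ\top}$ with $\gamma\ge d^{-I(\ell)-o(1)}$.

The ideal mean thus has rank $r_1$, and its nonzero eigenvalues are at least $n_1d^{-o(1)}$. By (7) and Davis–Kahan, w.h.p.
$$\max_{\theta\in B_{\min},\ \|\theta\|=1}\operatorname{dist}(\theta,\hat U)=o(1).\tag{8}$$

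**Step 2, exhaustive version ($a>J_{\rm stat}$).** Take a $1/L$-net of the unit sphere of $\hat B^\perp$ with at most $(3L)^d$ points. For each net point $u$, let $n(u)$ count the tasks in the admissible event
$$A_u=\{\max(Z_{\rm stat}(u),Z_{\rm stat}(-u))\ge\ell L\}.$$
For an ideal majority task, $Xu$ is independent of $(X_0,y)$. The ideal expected majority count $b$ therefore does not depend on $u$. The scalar Bernstein inequality and a union bound give, w.h.p. and for all net points,
$$\Big|n(u)-b-\sum_{t\text{ minority}}P_{\theta_t^\circ}(A_u)\Big|\le\zeta n_1d^{o(1)}.$$

Fix $\alpha\in(0,1)$, take $\eta$ from Lemma 3(b), and choose $0<\eta'<\min\{\eta,\log_d(1/\zeta)\}$. Let $\mathcal G$ be the set of net points with $n(u)-\min_{u'}n(u')\ge n_1d^{-\eta'}$.

Call $u$ *far* if $|u^\top\theta_t^\circ|\le1-\alpha$ for every minority task. Far net points exist, and each has $n(u)=b+o(n_1d^{-\eta'})$. The minimum count satisfies the same estimate. Hence $\mathcal G$ contains no far point, and all its points lie within $\sqrt{2\alpha}$ of the ideal minority subspace.

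Partition the unit sphere of that subspace into $\mathcal O(L^{r_1})$ cells of diameter at most $1/L$. Call a cell *heavy* if it contains at least an $L^{-r_1-1}$ fraction of the batch's minority. Heavy cells contain a $1-o(1)$ fraction in total. By Lemmas 3(c) and 1(a), the net point nearest a heavy cell has count at least $b+n_1d^{-o(1)}$, so it belongs to $\mathcal G$.

Choose an $r_1$-dimensional $\hat U\perp\hat B$ minimizing $\max_{u\in\mathcal G}\operatorname{dist}(u,\hat U)$. The minimum is at most $\sqrt{2\alpha}$. The batch's minority therefore has average squared distance at most $2\alpha+o(1)$ from $\hat U$. Its head covariance is at least $\kappa I/2$, so the square of the maximum in (8) is at most $4\alpha/\kappa+o(1)$. Letting $\alpha\to0$ sufficiently slowly gives (8).

In either version, $\hat B\oplus\hat U$ has width $r_0+r_1$ and vanishing risks.

**Step 3: refinement.** Choose $\ell$ for the score $Z_{\rm stat}$. Let $X_1=X\hat U^\top$ and $\Pi_\perp=\Pi-\hat U^\top\hat U$, and define
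$$A=\Big\{\max_{u\in\hat U,\,\|u\|=1}Z_{\rm stat}(u)\ge\ell L\Big\}\cap\mathcal Y\cap\{\|\hat Ug\|\le\|y\|-2\}.$$
Output the span of $\hat B$, $\hat U$ and the $r_1$ columns of $S=\Pi_\perp M(A)\hat U^\top$.

The event $A$ depends only on $(X_0,X_1,y)$ and is invariant under $X_1\mapsto X_1O$ for orthogonal $O$. When $\|y\|,\|X_1\|_F\le L$, the score is $\mathcal O(L^2)$-Lipschitz in $u$. Applying Lemma 3(a) on an $L^{-2}$-net of the sphere of $\hat U$, which has $d^{o(1)}$ points, shows that $A$ is admissible.

Ideal majority tasks contribute zero to $\mathbb E^\circ S$. For an ideal minority task, write $\theta_t^\circ=\hat U^\top h+e$, where $e=\Pi_\perp\theta_t^\circ$ has norm $o(1)$ by (8). Put $v=\sigma^2+\|e\|^2$ and $\omega=h^\top\hat Ug$. Gaussian conditioning gives
$$\mathbb E^\circ[\Pi_\perp g\mid X_0,X_1,y]=e\,(\|y\|-\omega)/v.$$
By invariance under orthogonal maps fixing $h$, the task contributes $\gamma_teh^\top$, where
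$$v\|h\|^2\gamma_t=\mathbb E^\circ[\mathbf 1_A\,\omega(\|y\|-\omega)].$$
The density of $(X_0,X_1,y)$ is $e^{\|y\|\omega/v}$ times a function that is even in $X_1$. Pairing $X_1$ with $-X_1$ gives
$$v\|h\|^2\gamma_t=\mathbb E^\circ[\mathbf 1_A|\omega|\,\psi(|\omega|)],\qquad\psi(s)=\|y\|\tanh(\|y\|s/v)-s.$$

The function $\psi$ is concave on $[0,\infty)$ and $\psi(0)=0$. On $\mathcal Y$, for large $d$, both $\psi(1)$ and $\psi(\|y\|-2)$ are at least one. Since $|\omega|\le\|y\|-2$ on $A$, the integrand is nonnegative and
$$v\|h\|^2\gamma_t\ge P_{\theta_t^\circ}(A\cap\{|\omega|\ge1\}).$$

To bound this probability, set $u=\hat U^\top h/\|h\|$. Under $P_u$, the component of $\hat Ug$ orthogonal to $h$ is a standard Gaussian independent of $(X_0,Xu,y)$. It has norm at most one with constant probability. Together with the event in Lemma 3(c), this implies $A\cap\{|\omega|\ge1\}$. Since $\|u-\theta_t^\circ\|=o(1)$, Lemma 1(a) yields $\gamma_t\ge d^{-I(\ell)-o(1)}$, uniformly in $t$.

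By (8), the ideal minority subspace is the graph of a linear map over $\hat U$. That is, $e_t=Eh_t$ for a single matrix $E$. Therefore
$$\mathbb E^\circ S=E\Gamma,\qquad\Gamma=\sum_t\gamma_th_th_t^\top\succeq n_1d^{-o(1)}I.$$
By (7), $\|S\Gamma^{-1}-E\|\le\zeta d^{o(1)}$. Every minority vector, in any batch, is thus within $\zeta d^{o(1)}+2\varepsilon$ of the output subspace. This proves (3).

With the efficient Step 2, the estimator needs only matrix products, eigendecompositions and least squares over spheres of fixed dimension. This proves Theorem 2. ∎

## C. PROOF OF THEOREM 1(ii) AND (iii)

Let $p_0$ and $p_U$ be the averages of $p_\theta$ over unit $\theta$ in $B_{\rm maj}$ and in $U$. Given $U$, the tasks are i.i.d. with law $P_U$ of density $(1-\pi)p_0+\pi p_U$. Integrals below include the Gaussian law of $X$, and scores use $B=B_{\rm maj}$.

Jensen's inequality gives $p_u/p_0\le e^{\bar Z_{\rm stat}(u)}$. By convexity and (5), for $0\le\beta<\beta_{\rm stat}$,
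$$\int p_U^{1+\beta}p_0^{-\beta}\le e^{N\Lambda_{\rm stat}(\beta)}.\tag{9}$$

Let $\mathcal I$ be the mutual information between $V$ and the data. For any fixed law $P'$, we have $\mathcal I\le T\max_V{\rm KL}(P_U\|P')$. We show that $\mathcal I=o(d)$ in both cases.

**Case $a<J_{\rm stat}$.** Take $\delta=1$, and let $P'$ have density $p_0$. Choose $\beta>0$ in (2) with $\beta m-\nu\Lambda_{\rm stat}(\beta)>a$. For $x\ge0$ we have $x\log x-x+1\le C_\beta|x-1|^{1+\beta}$. With (9), this gives
$$\mathcal I\le CT\pi^{1+\beta}\big(1+e^{N\Lambda_{\rm stat}(\beta)}\big)=o(d).$$

**Case $a\ge J_{\rm stat}$.** Take $\delta^2=d^{J_{\rm stat}-a-\tau/2}$ and $P'=P_{U_0}$. Define
$$w=\frac{\pi p_{U_0}}{(1-\pi)p_0+\pi p_{U_0}}.$$
For $0\le\beta\le1$, we have $w\le\min\{1,2\pi p_{U_0}/p_0\}\le(2\pi p_{U_0}/p_0)^\beta$. Hence (9) gives $\int wp_{U_0}\le d^{-J_{\rm stat}+o(1)}$.

For a uniform unit $h$, put $\theta=U_0^\top h$ and $e=(U-U_0)^\top h$, so that $\|e\|\le2\delta$. By Cauchy–Schwarz,
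$$(p_U-p_{U_0})^2\le p_{U_0}\,\mathbb E_h[p_\theta(\lambda_e-1)^2].$$
Lemma 1(b) then yields
$${\rm KL}(P_U\|P')\le\chi^2(P_U\|P')\le\pi\,\mathbb E_h\mathbb E_\theta[w(\lambda_e-1)^2]\le\pi\delta^2d^{-J_{\rm stat}+o(1)}.$$
Thus $\mathcal I\le d^{1-\tau/2+o(1)}=o(d)$.

**From information to risk.** Each row $v_j$ of $V$ is uniform on the unit sphere of a space of dimension $d'=d-r_0-r_1$. Write a standard Gaussian vector in that space as its length times $v_j$. Jensen's inequality over the length shows that every fixed projection $W$ satisfies
$$\mathbb E\exp(d'\|Wv_j\|^2/4)\le2^{\operatorname{rank}(W)/2}.\tag{10}$$

Let $\hat W$ project onto the span of $U_0$ and the estimator's $R$-dimensional output. The Donsker–Varadhan inequality and (10) give
$$\mathbb E\|\hat Wv_j\|^2\le4(\mathcal I+R+r_1)/d'=o(1).$$
Every unit vector of $U$ has squared distance at least $\delta^2(1-\sum_j\|\hat Wv_j\|^2)$ from the output. Hence $\mathcal R_{\min}\ge(1-o(1))\delta^2$ w.h.p., which proves both claims.

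If the assignments are revealed, the second case applies with $w$ replaced by one and $J_{\rm stat}$ by zero. This gives the oracle's lower bound. ∎

## D. PROOF OF THEOREM 3

The law $Q$ has density $(1-\pi)p_0+\pi p_*$. Now put
$$w=\frac{\pi p_*}{(1-\pi)p_0+\pi p_*},$$
which is a function of $(X_0,y)$. Define $\widetilde P_U$ by
$$\frac{d\widetilde P_U}{dQ}=1+\phi_U,\qquad\phi_U=w\,\mathbf 1\{\|y\|\le L\}\,(p_U/p_*-1).$$
Under $Q$, the part of $X$ orthogonal to $B_{\rm maj}$ is a standard Gaussian independent of $(X_0,y)$. Averaging $p_U/p_*$ over it gives one, so $\widetilde P_U$ is a probability law. Removing the indicator gives $P_U$, so the two laws are at negligible total variation distance.

**Correlations.** For independent copies $U,U'$, let $\chi=\mathbb E_Q[\phi_U\phi_{U'}]$ and $\xi=\|UU'^\top\|_F$. For unit $\theta,\theta'\perp B_{\rm maj}$, Gaussian integration over $X$ at fixed $y$ (Mehler's formula) gives
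$$\mathbb E_X\frac{p_\theta p_{\theta'}}{p_*^2}=(1-k^2)^{-N/2}\exp\Big(\frac{k\|y\|^2}{(1+k)(1+\sigma^2)}\Big),\qquad k=\frac{\theta^\top\theta'}{1+\sigma^2}.$$
For $\|y\|\le L$, this is at most $e^{CL^2}$. The heads are symmetric, so averaging over them cancels the term linear in $k$. When $\xi\le L^{-2}$, the average is therefore $1+\mathcal O(L^4\xi^2)$.

Since $p_*/p_0\le e^{\bar Z_{\rm comp}}$, the argument of Appendix C with (5) gives
$$\mathbb E_Qw^2=\pi\int wp_*\le\pi d^{-J_{\rm comp}+o(1)}.$$
Fix $0<\eta<\min\{1,J_{\rm comp}-a\}$. For large $d$,
$$T|\chi|\le d^{1-\eta}\xi^2\ \text{ if }\xi\le L^{-2},\qquad T|\chi|\le e^{CL^2}\ \text{ always}.\tag{11}$$
Finally, (10) and convexity give $\mathbb Ee^{cd\xi^2}\le C$.

**Part (i).** Fix a query $f$, with means $p$ under $P_U$ and $q$ under $Q$. Suppose that $q$ is not a valid answer. Then $|p-q|>1/T$ and
$$\operatorname{Var}_Qf\le q(1-q)\le p(1-p)+|p-q|\le2T(p-q)^2.$$
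Truncation changes $p$ negligibly. Hence $\mathbb E_Q[f\phi_U]$ is nonzero, with absolute value at least $\sqrt{\operatorname{Var}_Qf/(8T)}$.

Let $\mathcal S$ be the set of such $U$ for which this expectation has a given sign, and suppose that $\mathcal S$ has positive probability. Averaging over $\mathcal S$ and applying Cauchy–Schwarz gives
$$\mathbb E[T\chi\mid U,U'\in\mathcal S]\ge1/8.$$
By (11), $T|\chi|=o(1)$ unless $\xi^2\ge d^{\eta/2-1}$, an event of probability at most $Ce^{-cd^{\eta/2}}$. It follows that
$$\Pr(\mathcal S)^2\le C\exp(CL^2-cd^{\eta/2}).$$

Let the oracle return the mean under $Q$ whenever that answer is valid. Take a union bound along the queries that the algorithm makes when it receives these answers. If there are at most $\exp(d^{\eta/4})$ queries, its output agrees w.h.p. with an output independent of $U$. The projection $W$ onto that output satisfies $\mathbb E\|WU^\top\|_F^2\le r_1R/d'=o(1)$. Thus $\mathcal R_{\min}\to1$ in probability.

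**Part (ii).** Take $\widetilde{\mathbb P}=\mathbb E_U\widetilde P_U^{\otimes T}$ and $K=\lfloor d/L^7\rfloor$. The likelihood ratio with respect to $Q^{\otimes T}$ is $\mathbb E_U\prod_t(1+\phi_U(X_t,y_t))$.

Expand the product over subsets of tasks. Because $\mathbb E_Q\phi_U=0$, distinct terms are orthogonal, and terms involving more than $K$ tasks are orthogonal to $F$. By Cauchy–Schwarz, the squared difference of means is at most $\operatorname{Var}_{Q^{\otimes T}}F$ times
$$\sum_{j=1}^K\binom Tj\mathbb E\chi^j\le\big(\mathbb Ee^{d^{1-\eta}\xi^2}-1\big)+CK\exp(CKL^2-cd/L^4).$$
Here we split according to whether $\xi\le L^{-2}$ and used (11). The first term is $o(1)$ by Jensen's inequality and $\mathbb Ee^{cd\xi^2}\le C$. The second is $o(1)$ by the choice of $K$. ∎
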